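# Uniform Regularity of Infinite Collections of Sets and the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Kruger and López call an infinite collection of sets uniformly regular when its finite subcollections are transversal at a common rate in a common neighbourhood. This article shows what the property implies about the sets themselves, assuming only that they are closed. In a reflexive Banach space, all but finitely many of them are epi-Lipschitz with respect to one common direction, and this statement characterizes reflexivity. A weaker conclusion is that, after finitely many sets are removed, the collection stays uniformly regular when its members are repeated. It holds for all uniformly regular collections in a Banach space $X$ if and only if $X^*$ contains no copy of $\ell_1$. No Asplund assumption is needed. The number of removed sets can be bounded in terms of the rate exactly when $X^*$ has nontrivial type. These results are proved more generally for constraint systems with arbitrary closed target sets and uniformly strictly differentiable mappings with uniformly bounded derivatives. If such a system is defined on a reflexive space and depends continuously on an index without isolated values, its uniform regularity is equivalent to a condition of Mangasarian–Fromovitz type.

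**Keywords** regularity · stationarity · transversality · epi-Lipschitz set · constraint qualification · semi-infinite programming · reflexive space

**Mathematics Subject Classification** 49J52 · 49J53 · 90C34 · 46B10 · 46B20

## 1 Introduction

The extremal principle [1, 2] extends the convex separation theorem to finitely many closed sets. Its extended form [3] says that, in an Asplund space, a finite collection is *uniformly regular* (transversal) exactly when Fréchet normals to its members cannot almost cancel each other. See [4, 5] for later developments.

Uniform regularity is much weaker than the older requirement that the sets share an inward direction. The latter makes every set epi-Lipschitz [6] and depends only on the convex hull of the normals. The former admits manifolds, complementarity sets and other sets without interior, because only *one normal to each set* is tested at a time. This is a main advantage of nonconvex normal cones over convexified ones.

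With a view to infinite and semi-infinite programming, and in response to a question from the 2011 Metric Regularity Days Workshop, Kruger and López [7] extended uniform regularity to infinite collections. They required it of all finite subcollections with common constants, characterized it by Fréchet normals in Asplund spaces, and used it as a qualification condition [7, 8]. Related extremal principles and calculus rules can be found in [9, 10]. These works do not describe which infinite collections have the property.

For structured data, the meaning of regularity is well understood. Metric regularity of a smooth constraint with a convex target set is equivalent to Robinson's condition [11, 12]. For smooth semi-infinite systems it corresponds to the extended Mangasarian–Fromovitz condition [13], and for infinite linear systems to the strong Slater condition [14]. Inward directions and interior points also serve as sufficient qualification conditions in [15, 16]. All these results start from convex target sets.

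This article shows that the Mangasarian–Fromovitz structure is forced for arbitrary closed sets, up to finitely many exceptions. For uniformly regular collections of closed sets in a Banach space $X$, the results are as follows.

- A cofinite subcollection always has a common inward direction if and only if $X$ is reflexive (Theorem 4.3).
- A cofinite subcollection always stays uniformly regular when its members are repeated if and only if $X^*$ contains no isomorphic copy of $\ell_1$ (Theorem 4.1).
- The number of exceptional sets in the second statement can be bounded in terms of the rate of regularity if and only if $X^*$ has nontrivial type (Theorem 4.4).

In the first two statements, the loss in the rate is arbitrarily small. Repeating sets is the primal counterpart of convexifying their normals. Thus, unless $X^*$ contains $\ell_1$, nonconvexity can be of use for only finitely many members of a collection.

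The condition on $\ell_1$ is independent of the Asplund property. It fails for $c_0$ and holds for the James tree space, which is not Asplund [17]. Since the dual characterization in [7] does not extend beyond Asplund spaces, Theorem 4.1 needs a replacement for Fréchet subgradients. This is Theorem 3.2, a variational principle valid in every Banach space.

Several ideas are borrowed. Choosing one vector from each of several sets is the subject of Bárány's colourful Carathéodory theorem [18] and its extensions [19, 20]. Making the choice at random is Maurey's method [21]. Its connection with type was recently used by Ivanov [22] to characterize a Helly property of convex sets. The passage from type to $\ell_1$ rests on a theorem of Pisier [23] (see also [24]). The way an extreme point is cut off in Theorem 3.2 comes from Namioka and Asplund [25].

The article is organized as follows. Section 2 contains the definitions and a primal criterion of regularity. The selection tools are developed in Section 3, and the structure theorems are proved in Section 4. Section 5 treats continuously indexed systems and systems with infinitely many equations.

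## 2 Preliminaries

Throughout the article, $X$ is a real Banach space with dual $X^*$. Closed unit balls are denoted $\mathbb B$ and $\mathbb B^*$, and $B_r(x)$ is the closed ball with centre $x$ and radius $r$. We write $d(y,\Omega)$ for the distance from a point to a set and $\partial^F$ for the Fréchet subdifferential.

We consider systems
$$g_i(x)\in\Omega_i\quad(i\in I),$$
where $I$ is an arbitrary index set, $\Omega_i$ is a closed subset of a normed space $Y_i$, and $g_i:X\to Y_i$. A solution $\bar x$ is fixed, and $\bar y_i:=g_i(\bar x)$. The word *system* always includes the following assumption.

(A) There are bounded linear operators $A_i:X\to Y_i$ with $L:=\sup_i\|A_i\|<\infty$ such that, for any $\ell>0$,
$$\|g_i(x')-g_i(x)-A_i(x'-x)\|\le\ell\|x'-x\| \tag{1}$$
for all $i\in I$ and all $x,x'$ in a neighbourhood of $\bar x$ independent of $i$.

A *collection* is a system in which $Y_i=X$ and all $g_i$ are the identity.

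**Definition 2.1** The subsystem indexed by $I'\subset I$

(UR) is *uniformly regular* at $\bar x$ iff there are $\alpha,\varepsilon>0$ with the following property. For any $\rho\in]0,\varepsilon[$, $x\in B_\varepsilon(\bar x)$, distinct $i_1,\dots,i_m\in I'$, $\omega_j\in\Omega_{i_j}\cap B_\varepsilon(\bar y_{i_j})$ and $a_j\in Y_{i_j}$ with $\|a_j\|\le\alpha\rho$, there is a $u\in\rho\mathbb B$ such that
$$\omega_j+a_j+g_{i_j}(x+u)-g_{i_j}(x)\in\Omega_{i_j}\quad(j=1,\dots,m); \tag{2}$$

(RUR) is *uniformly regular with repetitions* at $\bar x$ iff the same holds without requiring the indices to be distinct;

(MF) satisfies the *Mangasarian–Fromovitz condition* at $\bar x$ iff there are $v\in\mathbb B$ and $\delta,r>0$ such that, for all $i\in I'$,
$$\big(\Omega_i\cap B_r(\bar y_i)\big)+t(A_iv+\delta\mathbb B)\subset\Omega_i\quad\text{for all }t\in[0,r]. \tag{3}$$

The suprema of $\alpha$ in (UR) and (RUR) and of $\delta$ in (MF) are denoted $\hat\theta(I')$, $\hat\theta_R(I')$ and $\kappa(I')$, respectively. Each equals zero if the property fails.

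For collections, (UR) and $\hat\theta$ are the property and the constant introduced in [7, Section 4.1], and the negation of (UR) is called *approximate stationarity*. For systems, (UR) means that the finite subsystems are metrically regular with common constants.

Inclusion (3) implies that $\Omega_i$ is epi-Lipschitz at $\bar y_i$ and that $A_iv$ is interior to its Clarke tangent cone. For scalar constraints $g_i(x)\le0$, condition (MF) asks that the numbers $A_iv$ be negative and bounded away from zero for all almost active $i$.

If (3) holds, $\alpha+\ell\le\delta$ and $\varepsilon$ is small, then (1) shows that $u:=\rho v$ satisfies (2), whatever the data. Hence
$$\kappa(I')\le\hat\theta_R(I')\le\hat\theta(I'). \tag{4}$$

**Example 2.1** The sets $\{(s,t)\mid t\le2|s|\}$ and $\{(s,t)\mid t\ge-|s|\}$ in $\mathbb R^2$ are both epi-Lipschitz. Their normals are the nonnegative multiples of $(\pm2,1)$ and of $(\pm1,-1)$, respectively. No two of these vectors are opposite, so the pair is uniformly regular at the origin. The four vectors add up to zero, so (MF) fails.

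We shall work with distance functions instead of normals.

**Definition 2.2** A function $\psi:X\to\mathbb R$ is *$\beta$-stationary* iff $\psi+\beta\|\cdot\|$ has a local minimum at $0$. A *combination* is a function
$$\psi(u)=\sum_{j=1}^m\mu_j\,d(y_j+A_{i_j}u,\Omega_{i_j}),\qquad \mu_j>0,\quad\sum_j\mu_j=1,\quad y_j\in Y_{i_j}\setminus\Omega_{i_j},$$
considered together with this representation. It is *$\varepsilon$-close* iff $\|y_j-\bar y_{i_j}\|<\varepsilon$ for all $j$, and *simple* iff its indices $i_j$ are distinct.

**Proposition 2.1** *The constant $\hat\theta_R(I')$ is the supremum of all $\beta>0$ such that, for some $\varepsilon>0$, no $\varepsilon$-close combination with indices in $I'$ is $\beta$-stationary. The constant $\hat\theta(I')$ has the same description with simple combinations.*

*Proof* The argument is the same in both cases.

Let (2) be solvable with constants $\alpha$ and $\varepsilon$, and let $\psi$ be $(\varepsilon/3)$-close. For small $\rho>0$, take $\omega_j\in\Omega_{i_j}$ with $\|y_j-\omega_j\|\le d(y_j,\Omega_{i_j})+\rho^2$. Then $\omega_j\in B_\varepsilon(\bar y_{i_j})$. Put $a_j:=\alpha\rho(y_j-\omega_j)/\|y_j-\omega_j\|$, and let $u\in\rho\mathbb B$ solve (2) with $x=\bar x$. By (1),
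$$d(y_j+A_{i_j}u,\Omega_{i_j})\le\|y_j-\omega_j-a_j\|+o(\rho)\le d(y_j,\Omega_{i_j})-\alpha\rho+o(\rho).$$
Hence $\psi$ is not $\beta$-stationary for any $\beta<\alpha$.

Conversely, suppose no $\varepsilon$-close combination of the relevant kind is $\beta$-stationary. Take $0<\alpha<\beta'<\beta$ and $\ell\in]0,\beta-\beta'[$. Choose $\varepsilon_1>0$ such that (1) holds on $B_{2\varepsilon_1}(\bar x)$ and $\varepsilon_1(1+\alpha+L+\ell)<\varepsilon$. Consider data as in Definition 2.1 with constants $\alpha$ and $\varepsilon_1$, and denote the left-hand side of (2) by $y_j(u)$. Then $\|y_j(u)-\bar y_{i_j}\|<\varepsilon$ for $u\in\rho\mathbb B$.

Take $p>1$ with $m^{1/p}\alpha<\beta'$ and put
$$\Psi(u):=\Big(\sum_j d(y_j(u),\Omega_{i_j})^p\Big)^{1/p},\qquad u\in\rho\mathbb B.$$
Since $\Psi(0)<\beta'\rho$, the Ekeland variational principle gives a point $u$ with $\|u\|<\rho$ such that $\Psi(u+h)\ge\Psi(u)-\beta'\|h\|$ for small $h$.

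Suppose $\Psi(u)>0$. The $\ell_p$ norm is differentiable at the vector of the distances, and its gradient $w$ is a nonnegative unit vector of the dual norm. Thus $\sum_jw_j\ge1$, and $w_j>0$ only if $y_j(u)\notin\Omega_{i_j}$. By (1), the combination with points $y_j(u)$ and weights proportional to the positive $w_j$ satisfies
$$\psi(h)-\psi(0)\ge-(\beta'+\ell)\|h\|-o(\|h\|).$$
It is therefore $\beta$-stationary, a contradiction. Hence $\Psi(u)=0$, which gives (2) because the sets are closed. □

A Banach space $Z$ has *type* $p\in]1,2]$ with constant $T$ iff
$$\mathbb E\Big\|\sum_n\pm z_n\Big\|\le T\Big(\sum_n\|z_n\|^p\Big)^{1/p}$$
for all finite sequences in $Z$, the signs being independent and uniformly distributed. It has *nontrivial type* iff this holds for some such $p$ and $T$. Besides standard functional analysis, we use three known results.

(F1) [23, 24] If a Banach space $Z$ contains no isomorphic copy of $\ell_1$, then neither does the Bochner space $L^2([0,1];Z)$.

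(F2) [26] If $Z$ does not have nontrivial type, then for every $m$ it contains unit vectors $z_1,\dots,z_m$ with $\|\sum t_nz_n\|\ge\frac12\sum|t_n|$ for all real $t_n$.

(F3) [2, Section 3.2.2] If $\varphi$ is Lipschitz continuous on an Asplund space and $O$ is an open set containing a segment $[a,b]$, then
$$\varphi(b)-\varphi(a)\le\sup\{\langle q,b-a\rangle\mid q\in\partial^F\varphi(x),\ x\in O\}.$$
In particular, $\varphi$ has a Fréchet subgradient somewhere in every nonempty open set.

## 3 Selecting One Term from Each Combination

The aim of this section is to turn many stationary combinations into a single one that uses at most one term from each of them. We begin with linear functions.

**Lemma 3.1** *For each $n\in\mathbb N$, let $q^n_1,\dots,q^n_{m_n}\in L\mathbb B^*$ have a convex combination of norm at most $\beta$.*

(i) *If $X^*$ contains no copy of $\ell_1$, then for any $\eta>0$ there are $N\in\mathbb N$, rational $\lambda_1,\dots,\lambda_N\ge0$ with sum $1$, and indices $j_1,\dots,j_N$ such that*
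$$\Big\|\sum_{n=1}^N\lambda_nq^n_{j_n}\Big\|\le\beta+\eta.$$

(ii) *If $X^*$ has type $p$ with constant $T$, then any $N$ with $2TLN^{1/p-1}\le\eta$ can be used, with $\lambda_n=1/N$.*

*Proof* Take independent random vectors $\xi_n$ on $[0,1]$ with values in $\{q^n_1,\dots,q^n_{m_n}\}$ and $\|\mathbb E\xi_n\|\le\beta$. Put $\zeta_n:=\xi_n-\mathbb E\xi_n$. It suffices to find weights with $\mathbb E\|\sum\lambda_n\zeta_n\|\le\eta$.

(i) Deleting terms from a finite sum $\sum t_n\zeta_n$ amounts to taking a conditional expectation, so it does not increase the norm in $L^2([0,1];X^*)$. Suppose all convex combinations of the $\zeta_n$ have norm at least $\eta$ in this space. Keeping either the positive or the negative coefficients, we get
$$\frac\eta2\sum|t_n|\le\Big\|\sum t_n\zeta_n\Big\|_{L^2}\le2L\sum|t_n|.$$
This contradicts (F1). Hence some convex combination has norm less than $\eta$, and its weights can be taken rational.

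(ii) By symmetrization with independent signs,
$$\mathbb E\Big\|\sum_{n\le N}\zeta_n\Big\|\le2\,\mathbb E\Big\|\sum_{n\le N}\pm\xi_n\Big\|\le2TLN^{1/p}.\qquad\square$$

Outside Asplund spaces, a Lipschitz function may have no Fréchet subgradients at all, so the lemma cannot be applied directly. The next theorem provides a substitute: a compact set of functionals, every open part of which acts at some point like an approximate subgradient. Topological terms for subsets of dual spaces in the rest of this section refer to the weak* topology.

**Theorem 3.2** *Let $E$ be a Banach space, $Z\subset E^*$ nonempty, convex and compact, $r>0$, and $F:r\mathbb B\to\mathbb R$ continuous. Suppose*
$$F(h)-F(0)\ge\min_{z\in Z}\langle z,h\rangle\quad\text{for all }h\in r\mathbb B. \tag{5}$$
*Then, for any $\varepsilon>0$, there is a nonempty compact set $P\subset Z$ with the following property. For every nonempty relatively open $U\subset P$, there is a point $x$ with $\|x\|<r$ such that*
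$$F(x+h)-F(x)\ge\inf_{z\in U}\langle z,h\rangle-\varepsilon\|h\|\quad\text{for all sufficiently small }h. \tag{6}$$

*Proof* Assume $F(0)=0$. Put $\eta:=\varepsilon/3$, $b:=\eta r$, $M:=\sup_{z\in Z}\|z\|$ and $f:=F+\eta\|\cdot\|$. With a nonempty set $Q\subset Z\times[0,b]$, associate the $M$-Lipschitz function
$$\sigma_Q(x):=\inf_{(z,c)\in Q}\big(\langle z,x\rangle+c\big).$$

*Construction of $P$.* Consider the convex compact sets $Q$ satisfying
$$Z\times\{b\}\subset Q\subset Z\times[0,b]\quad\text{and}\quad\sigma_Q\le f\ \text{ on }r\mathbb B. \tag{7}$$
By (5), $Z\times[0,b]$ is one of them. The intersection of a chain of such sets again satisfies (7), because for each $x$ the sets $\{(z,c)\in Q\mid\langle z,x\rangle+c\le f(x)\}$ are nonempty, compact and nested. By Zorn's lemma, there is a minimal such set $Q$.

Let $R$ be the closure of the set of extreme points of $Q$, and let $R^\circ:=\{(z,c)\in R\mid c<b\}$. Since $\sigma_Q(0)\le0$, the face $\{c=0\}$ of $Q$ is nonempty, and so $R^\circ\ne\emptyset$. Define $P$ as the closure of the projection of $R^\circ$ onto $E^*$.

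*Cutting off an extreme point.* Let $U\subset P$ be nonempty and relatively open. The set $V:=\{(z,c)\in R^\circ\mid z\in U\}$ is nonempty and relatively open in $R$. Hence it contains an extreme point $e$ of $Q$.

Let $C$ be the closed convex hull of the compact set $R\setminus V$. The extreme points of the face $Z\times\{b\}$ lie in $R\setminus V$, so $Z\times\{b\}\subset C$. By Milman's converse to the Krein–Milman theorem, $e\notin C$. By the Krein–Milman theorem,
$$\sigma_Q=\min\{\sigma_C,\sigma_V\}. \tag{8}$$

Choose $\tau\in]0,1[$ with $2\tau M\le\eta$, and put $Q':=\tau C+(1-\tau)Q$. This set is convex and compact, $C\subset Q'\subset Q$, and
$$\sigma_{Q'}=\tau\sigma_C+(1-\tau)\sigma_Q.$$
It does not contain $e$, because $e$ is extreme in $Q$ and $e\notin C$. By the minimality of $Q$, the function $f-\sigma_{Q'}$ takes a negative value on $r\mathbb B$.

*Choice of $x$.* This function is continuous and bounded below on $r\mathbb B$. The Ekeland variational principle gives an $x\in r\mathbb B$ with $f(x)<\sigma_{Q'}(x)$ and
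$$f(x+h)-f(x)\ge\sigma_{Q'}(x+h)-\sigma_{Q'}(x)-\eta\|h\|\quad\text{whenever }x+h\in r\mathbb B. \tag{9}$$
By (5) and the inclusion $Z\times\{b\}\subset Q'$, we have $F(x)+\eta\|x\|<\sigma_{Q'}(x)\le F(x)+b$. Thus $\|x\|<r$.

Moreover, $\sigma_Q(x)\le f(x)<\sigma_{Q'}(x)$ implies $\sigma_Q(x)<\sigma_C(x)$. By (8), $\sigma_Q=\sigma_V$ near $x$. Hence, for small $h$,
$$\sigma_{Q'}(x+h)-\sigma_{Q'}(x)\ge-\tau M\|h\|+(1-\tau)\inf_{z\in U}\langle z,h\rangle\ge\inf_{z\in U}\langle z,h\rangle-\eta\|h\|.$$
Together with (9) and the definition of $f$, this gives (6). □

Since *every* open part of $P$ can be used, the choice can be left to the Baire category theorem.

**Theorem 3.3** *Let $\beta,\eta>0$ and $r_n>0$ $(n\in\mathbb N)$. For each $n$, let $\varphi^n_1,\dots,\varphi^n_{m_n}$ be $L$-Lipschitz functions on $X$ which have a $\beta$-stationary convex combination.*

(i) *If $X^*$ contains no copy of $\ell_1$, then there are $N\in\mathbb N$, weights $\lambda_n\ge0$ with sum $1$, indices $j_n$ and points $x_n\in r_n\mathbb B$ such that the function*
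$$u\mapsto\sum_{n=1}^N\lambda_n\varphi^n_{j_n}(x_n+u)$$
*is $(\beta+\eta)$-stationary.*

(ii) *If $X^*$ has type $p$ with constant $T$, then any $N$ with $4TLN^{1/p-1}\le\eta$ can be used, and only the first $N$ groups of functions need be given.*

*Proof* Fix $n$ and omit it from the notation. Let $\sum_j\mu_j\varphi_j$ be $\beta$-stationary. We may assume that all $\mu_j>0$. Equip $E:=X^m$ with the norm $\|h\|:=\sum_j\mu_j\|h_j\|$. Its dual is $(X^*)^m$ with the maximum norm and the pairing $\sum_j\mu_j\langle q_j,h_j\rangle$. Define
$$F(h):=\sum_j\mu_j\varphi_j(h_j),\qquad\nu(h):=\inf_{u\in X}\big(\beta\|u\|+L\|h-(u,\dots,u)\|\big).$$
The function $\nu$ is a seminorm with $\nu(h)\le L\|h\|$ and $\nu(u,\dots,u)\le\beta\|u\|$. The infimum can be restricted to $\|u\|\le L\|h\|/\beta$. Since $F$ is $L$-Lipschitz and $F(u,\dots,u)\ge F(0)-\beta\|u\|$ for small $u$, we get $F(h)-F(0)\ge-\nu(h)$ for small $h$.

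Let $Z:=\{q\in E^*\mid\langle q,\cdot\rangle\le\nu\}$. By the Hahn–Banach theorem, (5) holds for small $r$. Every $q\in Z$ satisfies
$$\max_j\|q_j\|\le L\quad\text{and}\quad\Big\|\sum_j\mu_jq_j\Big\|\le\beta. \tag{10}$$
Take $r\le r_n\min_j\mu_j$, and let $P_n$ be the set given by Theorem 3.2 with $\varepsilon=\eta/2$.

(i) By (10) and Lemma 3.1, the compact Hausdorff space $\prod_nP_n$ is covered by the sets
$$\Big\{(q^n)\ \Big|\ \Big\|\sum_{n=1}^N\lambda_nq^n_{j_n}\Big\|\le\beta+\frac\eta2\Big\}, \tag{11}$$
corresponding to all choices of $N$, rational weights $\lambda_n$ and indices $j_n$. There are countably many of these sets, and they are closed. By the Baire category theorem, one of them has nonempty interior. For its data, there are nonempty relatively open sets $U_n\subset P_n$ such that the inequality in (11) holds for all $q^1\in U_1,\dots,q^N\in U_N$.

For each $n\le N$, take the point associated with $U_n$ in Theorem 3.2, and let $x_n$ be its $j_n$th component. Then $\|x_n\|\le r_n$. Apply (6) to increments whose only nonzero component is the $j_n$th one, and divide by the corresponding weight. For small $u\in X$, this gives
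$$\varphi^n_{j_n}(x_n+u)-\varphi^n_{j_n}(x_n)\ge\inf_{q\in U_n}\langle q_{j_n},u\rangle-\frac\eta2\|u\|.$$
Multiply by $\lambda_n$ and add. By the choice of the sets $U_n$, the resulting right-hand side is at least $-(\beta+\eta)\|u\|$.

(ii) Use Lemma 3.1 (ii) and the product $P_1\times\dots\times P_N$ in the same argument. □

## 4 Structure of Uniformly Regular Systems

### 4.1 Regularity with Repetitions

**Theorem 4.1** *For a Banach space $X$, the following assertions are equivalent.*

(i) *$X^*$ contains no isomorphic copy of $\ell_1$.*

(ii) *For every uniformly regular system on $X$ and every $\beta\in]0,\hat\theta(I)[$, there is a finite set $J\subset I$ with $\hat\theta_R(I\setminus J)\ge\beta$.*

(iii) *Every uniformly regular collection of closed sets in $X$ has a cofinite subcollection satisfying* (RUR).

*Proof* (i) ⇒ (ii). Take $\alpha\in]\beta,\hat\theta(I)[$. By Proposition 2.1, there is an $\varepsilon>0$ such that no simple $\varepsilon$-close combination is $\alpha$-stationary.

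Suppose that $\hat\theta_R(I\setminus J)<\beta$ for every finite $J$. By the same proposition, for every finite $J$ there is an $\varepsilon$-close $\beta$-stationary combination with indices outside $J$. Hence there is a sequence of such combinations with pairwise disjoint sets of indices.

Their terms are $L$-Lipschitz, and the sets $\{y\notin\Omega_i\mid\|y-\bar y_i\|<\varepsilon\}$ are open. Choose $r_n>0$ so small that each point $y_j$ of the $n$th combination stays in the corresponding open set when $A_{i_j}x$ with $\|x\|\le r_n$ is added to it. Apply Theorem 3.3 with $\eta=\alpha-\beta$ and discard the terms with zero weights. The result is a simple $\varepsilon$-close $\alpha$-stationary combination, a contradiction.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose there are unit vectors $f_n\in X^*$ $(n\in\mathbb N)$ and a $c>0$ with $\|\sum t_nf_n\|\ge c\sum|t_n|$ for all finite sums. For each $m$, the adjoint of the operator $(f_1,\dots,f_m):X\to\ell_\infty^m$ is bounded below by $c$. Hence the image of $\mathbb B$ contains the open ball of radius $c$. If $\|a_n\|\le\alpha\rho$ with $\alpha<c$, the equations $f_n(u)=-f_n(a_n)$, $n\le m$, therefore have a solution in $\rho\mathbb B$.

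Thus the hyperplanes $\ker f_n$ form a collection with $\hat\theta\ge c$ at the origin. No nonempty subcollection satisfies (RUR), because different translates of a hyperplane are disjoint. □

### 4.2 Common Inward Directions

In this subsection, subgradients are taken in $X^*$ only, so no assumption on the spaces $Y_i$ is needed. For $\varepsilon>0$, put
$$S_i(\varepsilon):=\bigcup\big\{\partial^F[d(y+A_i\,\cdot\,,\Omega_i)](0)\ \big|\ y\notin\Omega_i,\ \|y-\bar y_i\|<\varepsilon\big\}\subset L\mathbb B^*.$$

**Lemma 4.2** *Let $X$ be reflexive.*

(i) *If a convex combination of elements $q_j\in S_{i_j}(\varepsilon)$ with positive weights has norm less than $\beta$, then there is an $\varepsilon$-close $\beta$-stationary combination with the same indices.*

(ii) *If $v\in\mathbb B$, $\delta>0$ and $\langle q,v\rangle\le-\delta$ for all $q\in S_i(\varepsilon)$, then (3) holds for this $i$ with $r=\varepsilon/(2+L+\delta)$.*

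*Proof* Assertion (i) follows from the definition of the Fréchet subdifferential.

(ii) Let $\omega\in\Omega_i\cap B_r(\bar y_i)$, $t\in]0,r]$ and $\|a\|\le\delta t$. Put $\varphi(u):=d(\omega+a+A_iu,\Omega_i)$, and suppose $\varphi(tv)>0$. Let $s_0$ be the largest $s\in[0,t]$ with $\varphi(sv)=0$, or $s_0:=0$ if there is none.

For $s\in]s_0,t[$, the segment $[sv,tv]$ lies in the open set
$$\{u\mid\varphi(u)>0,\ \|\omega+a+A_iu-\bar y_i\|<\varepsilon\},$$
on which $\partial^F\varphi(u)\subset S_i(\varepsilon)$. Reflexive spaces are Asplund, so (F3) applies. Letting $s\downarrow s_0$, we obtain
$$\varphi(tv)\le\varphi(s_0v)-\delta(t-s_0).$$
Either $\varphi(s_0v)=0$, or $s_0=0$ and $\varphi(0)\le\delta t$. In both cases $\varphi(tv)\le0$, a contradiction. □

**Theorem 4.3** *For a Banach space $X$, the following assertions are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For every uniformly regular system on $X$, there is a $v\in\mathbb B$ with the following property. For any $\delta\in]0,\hat\theta(I)[$, there is an $r>0$ such that (3) holds for all but finitely many $i\in I$.*

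(iii) *Every uniformly regular collection of closed sets in $X$ has a cofinite subcollection satisfying* (MF).

*Proof* (i) ⇒ (ii). For finite $J\subset I$ and $\varepsilon>0$, let $K_{J,\varepsilon}$ be the closed convex hull of $\bigcup_{i\notin J}S_i(\varepsilon)$. These sets are weakly compact, and they decrease as $J$ grows and $\varepsilon$ decreases. If one of them is empty, then Lemma 4.2 (ii) applies with any $v$ and $\delta$. Otherwise their intersection $K$ is nonempty.

The reflexive space $X^*$ contains no copy of $\ell_1$. By Theorem 4.1, Proposition 2.1 and Lemma 4.2 (i), for any $\beta<\hat\theta(I)$ we have $d(0,K_{J,\varepsilon})\ge\beta$ for some $J$ and $\varepsilon$. Hence $d(0,K)\ge\hat\theta(I)$. By separation, there is a unit vector $v\in X^{**}=X$ such that $\langle q,v\rangle\le-\hat\theta(I)$ for all $q\in K$.

If $\delta<\hat\theta(I)$, the weakly closed set $\{q\mid\langle q,v\rangle\ge-\delta\}$ misses $K$. By compactness, it misses some $K_{J,\varepsilon}$. Lemma 4.2 (ii) gives (3) for all $i\notin J$.

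(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $X$ be nonreflexive. By the Riesz lemma, there is a unit vector $x^{**}\in X^{**}$ with $d(x^{**},X)>1/2$. Put
$$I:=\{f\in\mathbb B^*\mid x^{**}(f)>1/2\},\qquad\Omega_f:=\{x\mid f(x)\le0\},\qquad\bar x:=0. \tag{12}$$
Given finitely many $f\in I$, Goldstine's theorem provides a $w\in\mathbb B$ with $f(w)<-1/2$ for all of them. Then $u:=\rho w$ solves (2) with $\alpha=1/2$. Thus the collection is uniformly regular.

For any $v\in X$, the restriction of $x^{**}$ to $\{f\mid f(v)=0\}$ has norm $d(x^{**},\mathbb Rv)>1/2$. Hence infinitely many $f\in I$ vanish at $v$, and (3) fails for each of them. □

Applying Theorem 4.3 to cofinite subsystems and using (4), we see that the three properties in Definition 2.1 coincide up to finitely many constraints, together with their constants.

**Corollary 4.3.1** *For every system on a reflexive space,*
$$\sup_J\hat\theta(I\setminus J)=\sup_J\hat\theta_R(I\setminus J)=\sup_J\kappa(I\setminus J),$$
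*where $J$ runs over the finite subsets of $I$.*

### 4.3 The Number of Exceptional Sets

**Theorem 4.4** (i) *Suppose $X^*$ has type $p>1$ with constant $T$. Consider a system on $X$, numbers $0<\beta<\alpha<\hat\theta(I)$, and an $N\in\mathbb N$ with $12TLN^{1/p-1}\le\alpha-\beta$. Then $\hat\theta_R(I\setminus J)\ge\beta$ for some $J\subset I$ with $|J|\le N^2$.*

(ii) *If $X^*$ does not have nontrivial type, then for every $m$ there is a collection of $m$ closed hyperplanes in $X$ with $\hat\theta\ge1/2$. None of its nonempty subcollections satisfies* (RUR).

*Proof* (i) Put $\eta:=(\alpha-\beta)/3$. Choose $\varepsilon>0$ such that no simple $\varepsilon$-close combination is $\alpha$-stationary. As in the proof of Theorem 4.1, all combinations below can be kept $\varepsilon$-close.

Suppose the assertion fails. Then there is a $\beta$-stationary combination avoiding any prescribed set of at most $N^2$ indices. Theorem 3.3 (ii), applied to $N$ copies of it, gives a $(\beta+\eta)$-stationary combination with at most $N$ terms which avoids the same indices.

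Proceeding successively, we obtain $N$ such combinations with pairwise disjoint sets of indices. A second application of Theorem 3.3 (ii) gives a simple $(\beta+2\eta)$-stationary combination. Since $\beta+2\eta<\alpha$, this is a contradiction.

(ii) Use (F2) and the last part of the proof of Theorem 4.1. □

In Hilbert spaces, the best bound can be found. The first part of the next proof uses a lifting familiar from soft-margin classification [27]. The second part adapts Bárány's argument [18]; see [19] for general combinatorial results of this kind.

**Theorem 4.5** *Consider a collection of closed sets in a Hilbert space $X$ which is uniformly regular at $\bar x$. Suppose $\bar x$ is a boundary point of $\Omega_i$ for infinitely many $i$. Then* (MF) *holds for $I\setminus J$, where $J$ is a set with*
$$|J|\le\min\{\dim X,\ \hat\theta(I)^{-2}\}-1.$$
*For every integer $m$ with $0\le m<\dim X$, there is such a collection with $\hat\theta(I)^{-2}=m+1$ from which $m$ sets have to be removed.*

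*Proof* Identify $X^*$ with $X$ and let $0<\alpha<\hat\theta(I)$. By Proposition 2.1 and Lemma 4.2 (i), there is an $\varepsilon>0$ such that the sets $S_i:=\operatorname{cl}S_i(\varepsilon)\subset\mathbb B$ satisfy
$$\Big\|\sum_it_iq_i\Big\|\ge\alpha\sum_it_i \tag{13}$$
for all finite sums with $t_i\ge0$ and $q_i\in S_i$. By (F3), infinitely many $S_i$ are nonempty. In particular, $\hat\theta(I)\le1$. Indices with $S_i=\emptyset$ can be ignored, by Lemma 4.2 (ii).

*The bound in terms of $\hat\theta$.* Let $z_i\in\operatorname{conv}S_i$, and let $\lambda_i\ge0$ be finitely many weights with sum $1$. Choose $q_i\in S_i$ independently at random with means $z_i$. Then (13) gives
$$\alpha^2\le\mathbb E\Big\|\sum\lambda_iq_i\Big\|^2\le\Big\|\sum\lambda_iz_i\Big\|^2+\sum\lambda_i^2.$$
Let $(e_i)$ be the unit vector basis of $\ell_2(I)$. We have shown that the convex hull of $\{(q,e_i)\mid i\in I,\ q\in S_i\}$ is at distance at least $\alpha$ from the origin of the Hilbert sum $X\oplus\ell_2(I)$. Hence there is a unit vector $(w,s)$ with
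$$\langle q,w\rangle+s_i\ge\alpha\quad(i\in I,\ q\in S_i).$$
Since $s\in\ell_2(I)$ and infinitely many $S_i$ are nonempty, $\|w\|\ge\alpha$. The set $J:=\{i\mid s_i\ge\alpha\}$ therefore satisfies $|J|\alpha^2\le1-\alpha^2$. Moreover, $\sup_{i\notin J}s_i<\alpha$, so Lemma 4.2 (ii) with $v=-w$ gives (MF) for $I\setminus J$. As $|J|$ is an integer, taking $\alpha$ close to $\hat\theta(I)$ gives $|J|\le\hat\theta(I)^{-2}-1$.

*The bound in terms of $k:=\dim X<\infty$.* Fix $\beta\in]0,\alpha[$, a finite set $G\subset I$, and a vector $y\in S_{i_0}$ with $i_0\notin G$. Minimize
$$\Big\|y+\sum_{i\in G}t_iq_i\Big\|-\beta\sum_{i\in G}t_i\quad\text{over }t_i\ge0,\ q_i\in S_i.$$
By (13), the minimum is attained and the vector under the norm never vanishes. Take a minimizer whose support $J_G:=\{i\mid t_i>0\}$ is smallest, and let $w$ be the normalization of this vector. Increasing a zero coefficient shows that $\langle q,w\rangle\ge\beta$ for all $i\in G\setminus J_G$ and $q\in S_i$.

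Suppose $|J_G|\ge k$. Then $\sum s_iq_i\in\mathbb Rw$ for some nonzero $s$ supported in $J_G$. On the interval of those $\tau$ for which $t+\tau s\ge0$, the vector under the norm stays a positive multiple of $w$. The objective is thus affine in $\tau$, and it is constant because $\tau=0$ is an interior minimizer. An endpoint of the interval gives a minimizer with smaller support. Hence $|J_G|\le k-1$.

For each finite $G$, consider the pairs $(J,w)$, with $J\subset I$ and $\|w\|=1$, such that $|J\cap G|\le k-1$ and $\langle q,w\rangle\ge\beta$ for all $i\in G\setminus J$ and $q\in S_i$. They form a nonempty closed subset of the compact product of $\{0,1\}^I$ and the unit sphere. These subsets decrease as $G$ grows, so they have a common point $(J,w)$. Then $|J|\le k-1$, and Lemma 4.2 (ii) applies with $v=-w$.

*Sharpness.* Take orthonormal vectors $b_0,\dots,b_m$. Consider, at the origin, the hyperplanes $b_1^\perp,\dots,b_m^\perp$ and infinitely many copies of $\{x\mid\langle b_0,x\rangle\le0\}$. If $a_i$ is the perturbation of $b_i^\perp$, then
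$$u:=-\alpha\rho b_0-\sum_{i=1}^m\langle a_i,b_i\rangle b_i$$
solves (2). Hence $\hat\theta(I)\ge(m+1)^{-1/2}$. All $m$ hyperplanes have to be removed, so equality follows from the bound already proved. □

## 5 Applications to Infinite Constraint Systems

In semi-infinite programming, the constraints usually depend continuously on an index ranging over an interval or a similar space. There are then no exceptional constraints, and Theorem 4.3 becomes a characterization of regularity.

**Theorem 5.1** *Consider a system on a reflexive space $X$ in which $I$ is a Hausdorff topological space without isolated points and $Y_i=Y$ for all $i$. Suppose that the mappings $i\mapsto\bar y_i$ and $i\mapsto A_iv$ $(v\in X)$ are continuous, and that $i\mapsto\Omega_i$ is lower semicontinuous and has closed graph. Then*
$$\hat\theta(I)=\kappa(I).$$
*In particular, the system is uniformly regular if and only if it satisfies* (MF). *In that case, for any $\alpha\in]0,\hat\theta(I)[$ and sufficiently small $\varepsilon$, inclusions (2) hold for all $i\in I$ simultaneously with $u=\rho v$, where $v$ does not depend on the perturbations.*

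*Proof* By (4), we may assume $\hat\theta(I)>0$. Let $\delta\in]0,\hat\theta(I)[$. Theorem 4.3 provides $v$, $r$ and a finite set $J$ such that (3) holds for $i\notin J$.

Let $i_0\in J$, $\omega\in\Omega_{i_0}\cap B_{r/2}(\bar y_{i_0})$, $t\in[0,r]$ and $b\in\mathbb B$. Every neighbourhood of $i_0$ contains indices $i\notin J$. For such $i$ close to $i_0$, lower semicontinuity gives points $\omega_i\in\Omega_i\cap B_r(\bar y_i)$ as close to $\omega$ as we wish. By (3), $\omega_i+t(A_iv+\delta b)\in\Omega_i$. Since the graph is closed, $\omega+t(A_{i_0}v+\delta b)\in\Omega_{i_0}$.

Thus (3) holds for all $i\in I$ with $r/2$ in place of $r$, and $\kappa(I)\ge\delta$. The last assertion is the observation preceding (4). □

The index space need not be compact, and the sets need not be convex. Reflexivity cannot be dropped: collection (12), with the norm topology on $I$, satisfies all the other assumptions.

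The structure theorems also exclude infinitely many constraints of equality type.

**Corollary 5.1.1** (i) *If $X$ is reflexive and infinitely many $\Omega_i$ are not epi-Lipschitz at $\bar y_i$, for instance because they have empty interior, then the system is not uniformly regular.*

(ii) *A Banach space $X$ admits continuous functions $f_n:X\to\mathbb R$ $(n\in\mathbb N)$ with $f_n(\bar x)=0$ for which the system $(x,0)\in\operatorname{gph}f_n$ is uniformly regular at $\bar x$ if and only if $X^*$ contains a copy of $\ell_1$. In that case, the functions can be taken affine.*

*Proof* Assertion (i) follows from Theorem 4.3.

(ii) Equip $X\times\mathbb R$ with the sum norm. Two copies of one constraint, with base point $(\bar x,0)$ and perturbations $(0,\pm\alpha\rho)$, require both $f_n(\bar x+u)=\alpha\rho$ and $f_n(\bar x+u)=-\alpha\rho$. Hence no nonempty subsystem satisfies (RUR), and necessity follows from Theorem 4.1.

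For sufficiency, translate $\bar x$ to the origin and use the functionals from the proof of that theorem. Inclusions (2) then prescribe the values $f_n(u)$, each of modulus at most $\alpha\rho$, and are solvable in $\rho\mathbb B$ for $\alpha<c$. □

**Remark 5.2** In a reflexive space, a collection containing infinitely many closed sets with empty interior is approximately stationary at *every* common point. By [7, Theorem 2.3], its members then have Fréchet normals near that point which almost cancel each other. Necessary optimality conditions asserting only the existence of such normals therefore hold at every feasible point of such problems.

## 6 Concluding Remarks

In a reflexive space, a uniformly regular collection of closed sets consists of finitely many exceptional sets and a family of epi-Lipschitz sets with a common inward direction. Reflexivity, the absence of $\ell_1$ from the dual space, and nontrivial type are the exact conditions for three forms of this statement.

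The results impose no shape on the exceptional sets, and Example 2.1 shows that such sets can occur even when all members are epi-Lipschitz. The proofs use two features of the definition in [7]: each set is examined near its own base point, and perturbations are measured in the supremum norm. A regularity theory covering infinitely many equality constraints in a reflexive space has to give up at least one of them.
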